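# Personalized Federated Training Learns a Coloring of the Classes

Claude

*Autonomous unpublished manuscript*

We ask what the personalized objective of Acar et al. (2021) does with two classes that no device holds together. Their analysis shows that PFLDyn finds stationary points of this objective, but does not describe these points. No loss term compares two such classes, so one may expect their relative position to be arbitrary.

We prove that weight decay can force them to coincide. In the setting of that paper with 100 classes and 5 classes per device, every optimal representation in the deep unconstrained features model has at most five points. This holds at any depth, for one-shot prototypes and for private heads. For Gaussian inputs and any number of shots, we find the order of the separation that noise restores. It is too small to help: a new device holding two such classes has constant error, even as the noise vanishes.

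## 1. Problem Details

**Federated Datasets.** There are $C$ classes and $m$ devices. Device $i$ holds a list $L_i$ of $S$ equally frequent classes, where $2\le S<C$. Every class appears in some list and has the same input distribution on all devices. All losses are population losses. Acar et al. (2021) use the *cyclic lists*
$$L_i=\{i,i+1,\dots,i+S-1\}\bmod C,$$
with $m$ a multiple of $C$.

We call a federation *colorable* if the classes can be given $S$ colors so that every list contains every color. We call classes $a,b$ *linked* if $e_a-e_b$ lies in the span of the indicator vectors $\mathbf 1_{L_i}\in\mathbb R^C$. For cyclic lists, $k$ and $k+S$ are linked because $\mathbf 1_{L_{k+1}}-\mathbf 1_{L_k}=e_{k+S}-e_k$. If $S$ divides $C$, then $k\mapsto k \bmod S$ is a coloring.

**Adaptation.** In $n$-shot Proto adaptation (Snell et al., 2017), a device averages $n$ independent embedded samples of each of its classes $b$ to form a prototype $c_b$. It draws an independent embedded query $q$ from a uniform class $a$ in its list, and its loss is
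$$E\log\sum_{b\in L_i}\exp\big(\|q-c_a\|^2-\|q-c_b\|^2\big).$$
It predicts the nearest prototype, breaking ties at random.

**Models.** The *deep model* treats the output of one ReLU layer as a free variable with a squared norm penalty, and allows any network above it. This is a form of the unconstrained features model (Mixon et al., 2020; Súkeník et al., 2024). The *Gaussian model* has noisy inputs, a linear embedding and ordinary weight decay. Both are defined in Section 3.1.

**Earlier work.** With one shared softmax head, optimal unconstrained features form a regular simplex on all $C$ classes (Papyan et al., 2020; Zhu et al., 2021). With private heads, Liu et al. (2024) and Wang et al. (2026) describe the collapse within each client or task.

The closest result is due to Kini et al. (2024), who study how batches affect the supervised contrastive loss. If two classes share no batch, their orthogonal solution stops being the only optimum, but it remains optimal. In our deep model, no solution that separates all classes is optimal.

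Súkeník et al. (2024) show that deep optima have a low-rank bias and need not be simplices or orthogonal frames. Our argument does not need to identify the optimum. Fan et al. (2023) study a collapse of missing classes caused by local training, whereas the effect here belongs to the global objective, so debiasing does not remove it. It is an exact instance of the loss of unneeded information that Doersch et al. (2020) call supervision collapse. To our knowledge, the merging criterion and the noise law below are new.

## 2. Ablative Analysis of Class Merging

**Analysis of the architecture and the loss.** In a colorable federation, every optimum gives linked classes the same mean squared activation at each neuron of the free layer. This holds for any loss that ignores the names of the labels. For one-shot Proto and for private heads, the features themselves coincide (Theorem 1). With $C=100$ and $S=5$, a new device with a random list then has expected accuracy at most $68.1\%$, whichever classifier it builds on these features.

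**Analysis of the noise.** Let $\sigma$ be the input noise level and put $\tau=\sigma^2+C\sigma^4/n$. Write $\mathrm{Sep}$ for the distance between the embedded means of classes $k$ and $k+S$, relative to their norm. Table 1 summarizes Theorems 3 and 5. The error on training devices tends to zero with $\tau$ and $1/C$ in every row.

Table 1. Optima of the Gaussian model on cyclic lists, for small $\tau$ and large $C$. The constants depend only on $S$ and the penalty weight.

| Penalty | Regime | Sep | Error on $\{k,k+S\}$ |
|---|---|---|---|
| Weight decay | $S$ divides $C$, $\tau\le c/C^3$ | $0$ | $1/2$ |
| Weight decay | $S$ divides $C$, $\tau<K/C^3$ | $O(1/C)$ | $\ge c$ |
| Weight decay | $S$ does not divide $C$, $\tau<K/C^3$ | $\Theta(1/C)$ | no claim |
| Weight decay | $\tau\ge K/C^3$ | $\Theta(\tau^{1/3})$ | $\ge c$ |
| Pooled second moment | any | $\sqrt2+O(\sqrt\tau)$ | $O(\tau)$ |

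The untrained identity embedding has error $O(\tau)$ on every pair. Thus training with weight decay destroys a distinction that was present in the inputs.

**Analysis of the penalty.** Replacing weight decay by a penalty on the pooled second moment of the class means removes the effect. Without noise, classes that never meet become exactly orthogonal, for any lists (Theorem 5).

**Scope.** These are theorems about the two models, and we report no CIFAR experiments. They do not cover MAML that adapts every layer. Theorem 4 excludes spurious local minima in the noiseless Gaussian model, but we do not prove that PFLDyn avoids saddle points.

## 3. Proof

The deep analysis uses the rescaling symmetry of ReLU layers (Neyshabur et al., 2015) and a sample exchange related to one in Súkeník et al. (2024). The noiseless Gaussian problem is a soft version of vector coloring (Karger et al., 1998). We use the Fourier reduction that Bachoc et al. (2013) apply to the theta number of powers of cycles. The landscape argument is the rank deficiency argument of Burer & Monteiro (2003) and Journée et al. (2010).

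### 3.1. Assumptions & Notations

**Deep model.** Class $k$ has a law $\mu_k$ of features $h\in\mathbb R^d_{\ge0}$. It is chosen freely from a family $\mathcal M$ of laws with finite second moments. The family is closed under positive rescaling of coordinates. The next layer computes $Wh$, whose law we write as $W\mu_k$. The remaining shared parameters are $\theta$. The device and federated objectives are
$$J(\theta,W;\mu_1,\dots,\mu_S)=\Lambda(\theta;W\mu_1,\dots,W\mu_S)+\lambda_W\|W\|_F^2+\frac\lambda S\sum_{k=1}^S E_{\mu_k}\|h\|^2,$$
$$F=\frac1m\sum_{i\in[m]} J\big(\theta,W;(\mu_k)_{k\in L_i}\big),$$
where $\lambda,\lambda_W>0$. The loss $\Lambda\in[0,\infty)$ includes the upper layers, the adaptation and any penalty on $\theta$. Let $J_*=\inf J$. The *profile* $u_k\in\mathbb R^d$ of class $k$ has entries $u_{k,j}=E_{\mu_k}h_j^2$.

For cyclic lists and orthonormal inputs, with equally many per class, the feature penalty is weight decay on a first layer $h=\mathrm{ReLU}(Ux)$. Indeed, the least $\|U\|_F^2$ that realizes given features is the sum of their squared norms.

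**Assumption 1.** *(Anonymity) $\Lambda$ is invariant under permutations of its $S$ laws.*

Proto satisfies this for every $n$, whether or not devices permute their labels. So does a private head that is minimized over a family closed under relabeling, with a symmetric penalty. The assumption still holds after adding any local regularizer of the embeddings that treats the labels symmetrically.

**Assumption 2.** *(No gain from spread) $\mathcal M$ contains the point masses, and for independent $h_k\sim\mu_k$,*
$$\Lambda(\theta;W\mu_1,\dots,W\mu_S)\ge E\,\Lambda(\theta;\delta_{Wh_1},\dots,\delta_{Wh_S}).$$

For one-shot Proto, this follows by dropping $\|q-c_a\|^2\ge0$ from the terms with $b\ne a$. For private heads, it holds because the infimum of an expectation is at least the expectation of the infimum. If $\mathcal M$ consists of the point masses, it holds for every loss.

**Gaussian model.** Class $k$ has inputs $x\sim\mathcal N(e_k,\sigma^2I_C)$ and the embedding is $Wx$, with $W\in\mathbb R^{d\times C}$. Unless stated otherwise, the lists are cyclic and $d\ge C$. The objective $F$ is the average $n$-shot Proto loss plus $\frac\lambda C\|W\|_F^2$, where $0<\lambda<2$. We set
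$$z_k=We_k,\qquad M=W^\top W,\qquad \mathrm{Sep}^2=\frac{\sum_k\|z_{k+S}-z_k\|^2}{\sum_k\|z_k\|^2},$$
$$\tau=\sigma^2+\frac{C\sigma^4}n,\qquad \beta=\tau^{1/3}+\frac1C.$$
The symbols $c,K$ denote positive constants that depend only on $S,\lambda$. They may change between lines.

### 3.2. Deep Analysis

**Theorem 1.** *Let the federation be colorable and let Assumption 1 hold.*

*(a) Every global minimizer of $F$ satisfies $u_a=u_b$ for all linked $a,b$.*

*(b) Under Assumption 2, every $\mu_k$ in a global minimizer is a point mass, and $\mu_a=\mu_b$ for all linked $a,b$.*

*(c) If $a,b$ are not linked, some instance satisfying both assumptions has a global minimizer with $u_a\ne u_b$.*

Part (c) shows that linkage is the exact condition for a merge that does not depend on the loss.

Apply (b) to cyclic lists with $S\mid C$. The features then depend only on $k\bmod S$. On a new device, the accuracy of any classifier on these features is at most the number of residues in its list divided by $S$. For a uniformly random list, the expectation of this bound is
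$$1-\binom{C-C/S}{S}\Big/\binom CS.$$
For $S=5$, it is about $77.8\%$ at $C=10$ and $68.1\%$ at $C=100$.

The next theorem allows inexact optimization and any $C$.

**Theorem 2.** *Let the lists be cyclic, let Assumption 1 hold, and suppose $J_*$ is attained. Every model with $F\le\inf F+\epsilon$ satisfies*
$$\frac1C\sum_k\|u_{k+S}-u_k\|_1\le4S\sqrt{\frac{\bar u}\lambda\Big(\epsilon+B\,\frac{S-1}C\Big)},$$
*where $\bar u=\frac1C\sum_k\|u_k\|_1\le F/\lambda$. The constant $B$ depends only on the single device problem, and can be replaced by $0$ if $S\mid C$.*

For point masses, $\|h_a-h_b\|^2\le\|u_a-u_b\|_1$, so this also bounds feature distances. Both theorems follow from one lemma.

**Lemma 1.** *(Balance bound) For a device with list $L$, define $r,w\in\mathbb R^d_{\ge0}$ by $r_j^2=\frac1S\sum_{k\in L}u_{k,j}$ and $w_j=\sqrt{\lambda_W/\lambda}\,\|We_j\|$. Then*
$$\lambda\|r-w\|^2\le J-J_*.$$

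The vector $w$ is common to all devices. We write $r^i$ for the vector $r$ of device $i$, and take squares of vectors entrywise.

*Proof of Theorem 1.* Clearly $F\ge J_*$. Given any single device model, assign its $S$ laws to the classes by color. Assumption 1 gives $F=J$, so $\inf F=J_*$. Hence a global minimizer is optimal for every device separately. Lemma 1 gives
$$\sum_{k\in L_i}u_k=Sw^2\quad\text{for all }i.$$
If $e_a-e_b=\sum_i\gamma_i\mathbf 1_{L_i}$, summing the coordinates gives $\sum_i\gamma_i=0$. Therefore $u_a-u_b=Sw^2\sum_i\gamma_i=0$, which is (a).

For (b), fix a device and draw independent $h_k\sim\mu_k$ for $k\in L_i$. Then
$$J_*=J\big(\theta,W;(\mu_k)\big)\ge E\,J\big(\theta,W;(\delta_{h_k})\big)\ge J_*,$$
where we use Assumption 2. So almost every sampled tuple is optimal, and Lemma 1 gives $\sum_{k\in L_i}h_{k,j}^2=Sw_j^2$ almost surely. The summands are independent and bounded, and their sum has variance zero. Hence each is constant. Since $h_k\ge0$, we get $h_{k,j}=\sqrt{u_{k,j}}$, and (b) follows from (a).

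For (c), take scalar point mass features, a scalar $W$, $\lambda=\lambda_W=1/8$ and $\Lambda=(\frac1S\sum_k(Wh_k)^2-1)^2$. Then
$$J=(W^2r^2-1)^2+(W^2+r^2)/8.$$
Its minimum is at most $1/4$ and is attained at some $(W_*,r_*)$ with $W_*r_*\neq0$. As $a,b$ are not linked, there is $y\in\mathbb R^C$ orthogonal to every $\mathbf 1_{L_i}$ with $y_a\ne y_b$. For small $t>0$, the features $h_k=\sqrt{r_*^2+ty_k}$ are optimal on every device and have $u_a\ne u_b$. □

*Proof of Theorem 2.* Take a minimizer of $J$ and give class $k\in\{0,\dots,C-1\}$ its law number $k\bmod S$. Only the $S-1$ lists that wrap around can miss a color, and none does if $S\mid C$. Let $B$ be the largest value of $J-J_*$ over the $S^S$ tuples formed from these laws, with $\theta,W$ fixed. Then $F-J_*\le\epsilon+B(S-1)/C$. Moreover,
$$\begin{aligned}
\frac1C\sum_k\|u_{k+S}-u_k\|_1&=\frac SC\sum_k\|(r^{k+1})^2-(r^k)^2\|_1\\
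&\le S\Big(\frac1C\sum_k\|r^{k+1}-r^k\|^2\Big)^{1/2}\Big(\frac1C\sum_k\|r^{k+1}+r^k\|^2\Big)^{1/2}\\
&\le S\cdot2\sqrt{(F-J_*)/\lambda}\cdot2\sqrt{\bar u},
\end{aligned}$$
where we use Cauchy–Schwarz, the triangle inequality through $w$, and Lemma 1. □

*Proof of Lemma 1.* The two penalties sum to $\lambda\sum_j(r_j^2+w_j^2)$. Multiply feature $j$ by $t_j>0$ and divide column $j$ of $W$ by $t_j$. This leaves $\Lambda$ unchanged, and the infimum of the penalties over $t$ is $2\lambda\sum_jr_jw_j$. Hence $J_*\le J-\lambda\|r-w\|^2$. □

### 3.3. Gaussian Analysis

**Theorem 3.** *There are $\beta_0,c,K>0$, depending only on $S$ and $\lambda$, such that for $\beta\le\beta_0$ every global minimizer of the Gaussian model satisfies the following.*

*(a) Every training device has error at most $K\beta^2$.*

*(b) $\mathrm{Sep}\le K\beta$. If $S\nmid C$ or $\tau\ge K/C^3$, then $\mathrm{Sep}\ge c\beta$. If $S\mid C$ and $\tau\le c/C^3$, then $\mathrm{Sep}=0$.*

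*(c) If $S\mid C$ or $\tau\ge K/C^3$, then Proto has error at least $c$ on every two-class task $\{k,k+S\}$.*

We first express the objective through $M$. For a query of class $a$, let $Y_{ab}=\|q-c_b\|^2-\|q-c_a\|^2$ and $v=e_a-e_b$. Expanding the squares gives
$$Y_{ab}=(v+\xi)^\top M(v+\zeta)=v^\top Mv+N_{ab},\qquad EN_{ab}=0.\tag{1}$$
Here $\xi$ is the difference of the two prototype noises, and $\zeta$ is twice the query noise minus their sum. These are independent centered isotropic Gaussians, with coordinate variances $2\sigma^2/n$ and $(4+2/n)\sigma^2$.

The loss of the query is $\varphi((Y_{ab})_{b\ne a})$, where $\varphi(y)=\log(1+\sum_be^{-y_b})$. This function has a positive definite Hessian and bounded derivatives of orders one to three.

**Symmetry.** $F$ is convex in $M\succeq0$ and invariant under cyclic shifts. Averaging a minimizer over the shifts preserves optimality and both sums in $\mathrm{Sep}$.

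If $\sigma>0$, distinct matrices give distinct random variables in (1). The optimal $M$ is then unique, hence already circulant. If $\sigma=0$, strict convexity of $\varphi$ shows that all minimizers have the same distances within each list. In that case (c) will follow from $\mathrm{Sep}=0$. We may therefore assume
$$M_{kl}=\sum_\omega\nu(\omega)\cos((k-l)\omega),$$
where $\omega$ runs over the grid $\frac{2\pi}C\mathbb Z_C$ and $\nu\ge0$ is even. The eigenvalues of $M$ are $C\nu(\omega)$.

**Control variables.** Put $\omega_j=2\pi j/S$ for $1\le j<S$, and
$$s_r(\omega)=2-2\cos r\omega,\qquad\kappa(\omega)=\Big|\frac1S\sum_{r=0}^{S-1}e^{ir\omega}\Big|^2=\frac{\sin^2(S\omega/2)}{S^2\sin^2(\omega/2)}.$$
The zeros of $\kappa$ are exactly the $\omega_j$, each has order two, and $s_S\le4S^2\kappa$. Define
$$\rho=\sum\nu,\quad D_r=\sum\nu s_r,\quad Z=\sum\nu\kappa,\quad Q=C\sum\nu^2,\quad V_r=EN_{k,k+r}^2.$$
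Thus $\rho=\|z_k\|^2$, $D_r=\|z_{k+r}-z_k\|^2$ and $\mathrm{Sep}^2=D_S/\rho$. The quantity $Z$ is the squared norm of the mean of the $z_k$ in a list. With $a,b\in\{0,\dots,S-1\}$, the variance identity gives
$$\rho=Z+\frac1{2S^2}\sum_{a\ne b}D_{|a-b|}.\tag{2}$$
Writing $D=(D_1,\dots,D_{S-1})$, we obtain
$$F=\Psi(D)+\lambda Z+R,\qquad\Psi(D)=\frac1S\sum_a\varphi\big((D_{|a-b|})_{b\ne a}\big)+\frac\lambda{2S^2}\sum_{a\ne b}D_{|a-b|}.\tag{3}$$
Here $R$ is the noisy loss minus the noiseless loss, so $R\ge0$ by Jensen's inequality.

The term $a=0$ makes the Hessian of $\Psi$ positive definite. Its gradient vanishes at $D_*=d_*\mathbf 1$, where
$$d_*=\log(2S/\lambda-S+1)>0.$$
Put $\Psi_*=\Psi(D_*)$ and $\rho_*=(S-1)d_*/(2S)$. Comparison with $M=0$ shows that a minimizer has $\rho\le\log S/\lambda$. In this bounded range,
$$\Psi(D)-\Psi_*\ge c\|D-D_*\|^2.$$
The reverse inequality with constant $K$ holds everywhere, as does $\|\nabla\Psi(D)\|\le K\|D-D_*\|$.

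We use five lemmas, whose proofs follow that of the theorem.

**Lemma 2.** *(Noise bounds) For $1\le r<C$,*
$$2\tau C\sum\nu^2s_r\le V_r\le32\tau Q,\qquad R\le K\tau Q.$$
*If $\rho\le\log S/\lambda$, then $R\ge c\min(1,V_r)$ for $r<S$. In this range, the derivative of $R$ in any even signed direction $\eta$ has absolute value at most $K\tau C\|\eta\|_1$.*

**Lemma 3.** *(Value bound) A minimizer satisfies $\|D-D_*\|^2+Z+R\le K\beta^2$. If $S\mid C$, the right side can be replaced by $K\tau C$.*

**Lemma 4.** *(Mass bound) Let $I=\{\omega:|\omega-\omega_1|\le\pi/S\}$. For small $\beta$, a minimizer has $\nu(I)\ge m_0:=d_*/(4S)$.*

**Lemma 5.** *(Support bound) If $S\mid C$, the support of a minimizer lies within distance $K\sqrt{\tau C}$ of $\{\omega_1,\dots,\omega_{S-1}\}$.*

**Lemma 6.** *(Error bound) If $0<D_S^2\le KV_S$, then Proto has error at least $c$ on $\{k,k+S\}$.*

*Proof of Theorem 3.* Lemma 3 and (2) give $\rho=\rho_*+O(\beta)$ and
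$$D_S\le4S^2Z\le K\beta^2.\tag{4}$$
This proves $\mathrm{Sep}\le K\beta$. For small $\beta$ and $r<S$, Lemmas 2 and 3 give $V_r\le K\beta^2$ and $D_r\ge d_*/2$. An error requires $Y_{ab}\le0$ for some $b$, so Chebyshev's inequality proves (a).

On $I$ we have $s_1\ge c$ and $s_S(\omega)\ge(\omega-\omega_1)^2$. We consider three cases, with a large constant $K_1\ge1$ chosen in the first.

*Case $\tau\ge K_1/C^3$.* Here $\tau\ge\beta^3/8$ and $C\beta\ge K_1^{1/3}$. Lemma 2 and $V_1\le K\beta^2$ give
$$\sum_I\nu^2\le\frac K{C\beta}.$$
At most $1+\varepsilon C\beta$ grid points lie within $\varepsilon\beta$ of $\omega_1$. By Cauchy–Schwarz, their mass is at most $K(\varepsilon+1/(C\beta))^{1/2}$. We choose $\varepsilon$ small and $K_1$ large so that this is at most $m_0/4$.

By (4) and Markov's inequality, for a large constant $K_2$ the points of $I$ farther than $K_2\beta$ from $\omega_1$ also have mass at most $m_0/4$. Lemma 4 then shows that
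$$G=\{\omega\in I:\varepsilon\beta<|\omega-\omega_1|\le K_2\beta\}$$
has mass at least $m_0/2$. It contains at most $KC\beta$ grid points. Hence $D_S\ge c\beta^2$, and
$$V_S\ge2\tau C\,(\varepsilon\beta)^2\,\frac{(m_0/2)^2}{KC\beta}\ge c\beta^4\ge cD_S^2,$$
where we use Lemma 2, Cauchy–Schwarz and (4). Lemma 6 gives (c).

*Case $\tau<K_1/C^3$ and $S\nmid C$.* Every grid point is at least $2\pi/(SC)$ away from $\omega_1$. Lemma 4 gives $D_S\ge c/C^2\ge c\beta^2$.

*Case $\tau<K_1/C^3$ and $S\mid C$.* The $\omega_j$ are grid points. If $\tau C^3$ is small enough, the distance in Lemma 5 is below the grid spacing, so $D_S=0$. Throughout this case, the support has at most $K$ points and $s_S\le K\tau C$ on it. Therefore
$$D_S^2\le\Big(\sum\nu^2s_S\Big)\sum_{\operatorname{supp}\nu}s_S\le K\tau C\sum\nu^2s_S\le KV_S.$$
If $D_S>0$, Lemma 6 applies. If $D_S=0$, the two classes have the same embedded law and the error is $1/2$. □

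*Proof of Lemma 2.* We have $\|Mv\|^2=C\sum\nu^2s_r\le4Q$ and $\operatorname{tr}M^2=CQ$. From (1),
$$V_r=\Big(4+\frac4n\Big)\sigma^2\|Mv\|^2+\frac{2\sigma^4}n\Big(4+\frac2n\Big)\operatorname{tr}M^2.$$
This gives both bounds on $V_r$. The upper bound also holds for signed $\nu$.

$R$ is the average, over the query class, of
$$E\big[\varphi(y+N)-\varphi(y)-\langle\nabla\varphi(y),N\rangle\big],$$
where $y$ is the vector of mean gaps and $N$ is its noise. The bracket is at most $K\|N\|^2$, so $R\le K\tau Q$.

For bounded $y$, the bracket is at least $c\min(1,\|N\|^2)$, by local strong convexity and monotonicity along rays. A Gaussian polynomial $X$ of degree at most two satisfies $EX^4\le81(EX^2)^2$ (Janson, 1997, Theorem 5.10). The Paley–Zygmund inequality therefore gives $\Pr(N_{ab}^2\ge V_{|a-b|}/2)\ge1/324$. The lower bound on $R$ follows.

Finally, let $y',N'$ be the mean gaps and noise associated with $\eta$. The derivative of the term above is
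$$\big\langle E\nabla\varphi(y+N)-\nabla\varphi(y),y'\big\rangle+E\big\langle\nabla\varphi(y+N)-\nabla\varphi(y),N'\big\rangle.$$
Since $EN=0$, its absolute value is at most
$$K\|y'\|\,E\|N\|^2+K\big(E\|N\|^2\,E\|N'\|^2\big)^{1/2}.$$
We conclude using $\|y'\|\le K\|\eta\|_1$, $E\|N\|^2\le K\tau C\rho^2$ and $E\|N'\|^2\le K\tau C\|\eta\|_1^2$. □

*Proof of Lemma 3.* Let $H\ge0$ be an integer with $2H+1\le C$. For each $1\le j<S$, round $jC/S$ randomly and without bias to an adjacent integer. Add an independent uniform element of $\{-H,\dots,H\}$ and multiply by $2\pi/C$. Let $\nu_H$ be the sum of these $S-1$ laws, each with weight $\rho_*/(S-1)$. It is even and has mass $\rho_*$.

Placing the same weights exactly at the $\omega_j$ would give $D=D_*$ and $Z=0$, because $\sum_j(1-\cos r\omega_j)=S$ for $1\le r<S$.

Take $H=\lfloor C\tau^{1/3}\rfloor$. Each frequency moves by at most $2\pi\beta$, so $\|D-D_*\|\le K\beta$ and $Z\le K\beta^2$. Each atom is at most $\rho_*/(2H+1)$, so $Q\le K/\beta$ and $R\le K\tau/\beta\le K\beta^2$. Hence $\min F\le\Psi_*+K\beta^2$.

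If $S\mid C$, then $\nu_0$ has $D=D_*$, $Z=0$ and $R\le K\tau C$. In both cases, (3) and the lower bound on $\Psi-\Psi_*$ give the claim. □

*Proof of Lemma 4.* Expanding $\kappa$ gives
$$\sum_\omega\nu(\omega)\kappa(\omega-\omega_1)=-\frac1{2S^2}\sum_{a\ne b}D_{|a-b|}\cos((a-b)\omega_1)=\frac{d_*}{2S}+O(\beta),$$
where we use $\sum_{a,b}\cos((a-b)\omega_1)=0$ and Lemma 3. On $I$, we have $\kappa(\omega-\omega_1)\le1$. Outside $I$, it is at most $s_S(\omega)/4$, since $\sin(\pi/(2S))\ge1/S$. By (4), the outside contributes $O(\beta^2)$. □

*Proof of Lemma 5.* Let $\nu(\omega)>0$ and let $\omega_j$ be a nearest zero of $\kappa$, at distance $t$. Moving mass from $\pm\omega$ to $\pm\omega_j$ is a feasible direction, along which $D$ has derivative $O(t)$. Optimality gives
$$0\le K\|D-D_*\|\,t-2\lambda\kappa(\omega)+K\tau C,$$
where we use (3) and Lemma 2. We have $\kappa(\omega)\ge ct^2$, and Lemma 3 gives $\|D-D_*\|\le K\sqrt{\tau C}$. Hence $t\le K\sqrt{\tau C}$. □

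*Proof of Lemma 6.* Given $\xi$, the gap in (1) is Gaussian with mean $D_S+\xi^\top Mv$ and variance
$$X=(4+2/n)\sigma^2\|M(v+\xi)\|^2.$$
We have $V_S=E(\xi^\top Mv)^2+EX\le2EX$. As the squared norm of a Gaussian vector, $X$ satisfies $EX^2\le3(EX)^2$. Paley–Zygmund and Chebyshev give
$$\Pr(X\ge V_S/4)\ge\frac1{12},\qquad\Pr\big(|\xi^\top Mv|>5\sqrt{V_S}\big)\le\frac1{25}.$$
So with probability at least $1/25$, the conditional mean is at most $K$ conditional standard deviations. On this event, the gap is negative with conditional probability at least $c$. □

### 3.4. Stationary Point Analysis

**Theorem 4.** *Consider the Gaussian model with $\sigma=0$, any $C>S$ and any $d\ge2S-1$.*

*(a) Every stationary point $W$ has rank at most $2S-2$.*

*(b) Every stationary point without a direction of negative curvature is a global minimizer.*

*(c) Every nonzero global minimizer has $\mathrm{Sep}\le\pi\sqrt{2S(S-1)^3}/C$, and $\mathrm{Sep}=0$ if $S\mid C$.*

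Proposition 1 of Acar et al. (2021) states that if the device meta models of PFLDyn converge, their common limit is stationary. So (a) applies to every such limit. For their setting $C=100$, $S=3$, part (c) gives $\mathrm{Sep}<0.22$, while a regular simplex on all classes has $\mathrm{Sep}>1.41$.

*Proof.* Let $\Omega=\nabla_MF$, so that stationarity means $W\Omega=0$. For $a\ne b$, the entry $\Omega_{ab}$ is positive if $a,b$ share a list and zero otherwise. If $C\le2S-2$, (a) is trivial. Otherwise, column $k$ of $W\Omega=0$ expresses $z_{k+S-1}$ through the preceding $2S-2$ vectors. Induction gives (a).

By (a), some unit vector $p$ satisfies $p^\top W=0$. The Gram matrix of $W+tpy^\top$ is $M+t^2yy^\top$, so the second derivative in this direction is $2y^\top\Omega y$. If there is no negative curvature, then $\Omega\succeq0$ and $\Omega M=0$. By convexity, $M$ is optimal among all positive semidefinite matrices. This proves (b), and it allows us to use the symmetry reduction of Section 3.3 for (c).

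If $S\mid C$, the measure $\nu_0$ attains $\Psi_*$. Then (3) forces $Z=0$ and hence $D_S=0$.

In general, scale $\nu_0$ to the mass $\rho$ of the minimizer, so that their penalties agree. The rounding has mean zero and variance at most $\pi^2/C^2$. By Taylor's theorem, all squared distances within a list for this competitor are at least
$$\frac{2S}{S-1}\rho(1-\gamma),\qquad\gamma=\frac{\pi^2(S-1)^3}{2SC^2}.$$
By (2) and Jensen's inequality, the loss of the minimizer is at least $\varphi\big(\frac{2S}{S-1}(\rho-Z)\mathbf 1\big)$. Since $\varphi$ is strictly decreasing in each coordinate, $Z\le\gamma\rho$. Thus $\mathrm{Sep}^2\le4S^2\gamma$. □

### 3.5. Penalty Analysis

Theorem 1(a) continues to hold when an anonymous local regularizer is added to weight decay. We therefore replace weight decay itself by
$$\frac\lambda C\Big\|\sum_kz_kz_k^\top\Big\|_F^2=\frac\lambda C\|M\|_F^2.\tag{5}$$
Related penalties appear in spectral contrastive learning (HaoChen et al., 2021) and, computed on each device, in FedDecorr (Shi et al., 2023).

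**Theorem 5.** *Consider the Gaussian model with penalty (5).*

*(a) Let $\sigma=0$ and let the lists be arbitrary. At a global minimizer, every $z_k$ is nonzero. For $a\ne b$, the product $\langle z_a,z_b\rangle$ is negative if $a,b$ share a list and zero otherwise.*

*(b) For cyclic lists and any $\sigma$, the optimal $M$ differs entrywise from the noiseless optimum by at most $K\sqrt\tau$. Proto has error at most $K\tau$ on every pair of classes.*

*Proof.* For $\sigma=0$, the objective $F_0$ is strongly convex on all symmetric matrices. Its unconstrained minimizer satisfies
$$M_0=\sum_{\{a,b\}\text{ sharing a list}}p_{ab}\,(e_a-e_b)(e_a-e_b)^\top,\qquad p_{ab}>0,$$
because the partial derivatives of $\varphi$ are negative. This is a weighted graph Laplacian. It is positive semidefinite, hence feasible, and (a) follows.

For (b), uniqueness makes $M_0$ and the noisy optimum $M$ circulant. For a circulant matrix, $Q=\|M\|_F^2/C$ is the squared norm of a row. Comparison with zero gives $Q(M),Q(M_0)\le\log S/\lambda$. The distances under $M_0$ are therefore bounded. It follows that $p_{ab}\ge c$ and that the diagonal of $M_0$ is at least $c$. Moreover,
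$$F_0(M_0)+\lambda Q(M-M_0)\le F_0(M)\le F(M)\le F(M_0)\le F_0(M_0)+K\tau,$$
where we use strong convexity, Jensen's inequality, optimality and Lemma 2. This gives the entrywise bound.

For small $\tau$, every pair of class means is then at squared distance at least $c$. Its gap has variance at most $32\tau Q(M)\le K\tau$, so Chebyshev's inequality bounds the error. For larger $\tau$, the bound follows by increasing $K$. □
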